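# Representability of SWRL rules in the description logic $\mathcal{DL}^4_{\mathbf D}$ is not semi-decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether one can recognize the finite sets of SWRL rules that the description logic $\mathcal{DL}^4_{\mathbf D}$ can represent, when auxiliary names are allowed and the models of the rules must be preserved.

For rules without individual names and data atoms, we prove that the problem is $\Sigma^0_2$-complete. Hardness holds even if one fixed rule has four variables, all other rules have at most three, and only one body atom is an inequality. Thus no algorithm finds a representation for all and only the representable sets. We also exhibit three rules that can be represented in $\mathcal{DL}^4_{\mathbf D}$ but not by rules with three variables. Finally, we show that the problem remains undecidable for rules and constraints built from role atoms alone.

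## 1 Introduction

Description logics and rules are the two main formalisms for writing ontologies for the semantic web. Many rules of the Semantic Web Rule Language, SWRL [12], can be rewritten as description logic axioms with the help of auxiliary names. They can then be handled by an ontology reasoner.

Krötzsch, Rudolph, and Hitzler [16] and Gasse, Sattler, and Haarslev [9] showed how to rewrite suitable tree-shaped rules in $\mathcal{SROIQ}$. Carral and Hitzler [6] covered more rules by using role conjunction. Later, Cantone, Longo, Nicolosi-Asmundo, and Santamaria [4] derived the logic $\mathcal{DL}^4_{\mathbf D}$ from a fragment of set theory (see also [5]). Its chain axioms need not be regular and may have Boolean combinations of roles on their right-hand side. The authors of [4] point out that this feature matters for expressing rules. However, they translate SWRL rules into the underlying set theory, and not into the description logic.

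The rewriting methods above give sufficient conditions. It is natural to ask whether, for a logic as liberal as $\mathcal{DL}^4_{\mathbf D}$, some method could cover every rule set that has a representation. To our knowledge, this question has not been considered.

In this paper we answer it in the negative. We work with rules that have no individual names and no data atoms, and prove that representability in $\mathcal{DL}^4_{\mathbf D}$ is $\Sigma^0_2$-complete (Theorem 1). Hence the representable sets have no effective syntax, even up to logical equivalence. The lower bound needs just one rule with four variables, whereas rules with three variables are always representable. It also uses one inequality atom. Without equality and inequality atoms we prove undecidability (Theorem 2), but we do not determine the exact degree.

The difficulty comes from the Boolean operators on roles. They let a knowledge base guess a colouring of the neighbours of each individual, and such a colouring may certify that a rule with four variables holds. For the rule sets that we construct, a representation exists exactly when boundedly many colours suffice.

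Our notion of representation is the model-conservative rewritability studied for TBoxes in [15]. The closest undecidability result we know concerns equivalence to an acyclic query under full tuple-generating dependencies [2]. That problem involves no auxiliary names and is semi-decidable. Descriptions of graph classes by auxiliary relations and forbidden substructures are studied in [10]. Our proofs borrow the use of Ramsey theorems to make unknown relations canonical (cf. [3]), the shift graphs of Erdős and Hajnal [7], and the folding of graphs (cf. [22]).

Section 2 fixes the definitions and collects the results that we use. Section 3 contains the main proofs, and Section 4 lists some open problems.

## 2 Preliminaries

### 2.1 The description logic $\mathcal{DL}^4_{\mathbf D}$

We summarize the definition in [4]. Concept terms are Boolean combinations of concept names, $\top$, $\bot$, $\{a\}$, $\exists R.\mathit{Self}$, $\exists R.\{a\}$, and $\exists P.\{e\}$. Abstract role terms $R$ are built from role names, the universal role $U$, and the identities $id(C)$. The constructors are inverse, the Boolean operators, and restriction of the domain or range to a concept, written $R_{C|}$ and $R_{|C}$. Concrete role terms $P$ relate individuals to data values such as $e$. They can be complemented and restricted, but not inverted or composed.

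A knowledge base is a finite set of statements of the following kinds:

- inclusions and equivalences between terms, and chain axioms $R_1\ldots R_n\sqsubseteq R_{n+1}$;
- (a)symmetry, (ir)reflexivity, transitivity, disjointness, and functionality of abstract roles, and functionality of concrete roles;
- $C_1\sqsubseteq\forall R.C_2$, $\ \exists R.C_1\sqsubseteq C_2$, $\ {\geq_n}R.C_1\sqsubseteq C_2$, $\ C_1\sqsubseteq{\leq_n}R.C_2$, and their analogues for concrete roles;
- assertions about named individuals and data constants.

The semantics is the usual one. The logic $\mathcal{SROIQ}(\mathbf D)$ (see [11, 4]) admits quantifiers and number restrictions anywhere in concepts, but has no Boolean operators on roles.

### 2.2 SWRL rules and their representation

A *rule* is a universally quantified implication. Its body is a conjunction of atoms $A(x)$, $R(x,y)$, $x=y$, $x\neq y$, where $A$ is a concept name, $R$ is an abstract role name, and $x,y$ are variables. Its head is either $\bot$ or such an atom over the variables of the body. (In SWRL, the head $\bot$ can be written $x\ne x$.) A *rule set* is a finite set of rules.

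A *structure* interprets finitely many concept and role names over a nonempty domain. Substructures are always induced. A *match* of a conjunction of atoms is an assignment, not necessarily injective, that satisfies it. The *type* of a tuple is the set of atomic formulae that it satisfies. For a binary relation $R$ on a finite set, $\chi(R)$ is the least number of colours needed to give different colours to any two $R$-related elements. We compose relations from left to right.

A knowledge base, or a set of sentences, *represents* a rule set $\Pi$ if the restrictions of its models to the abstract domain and to the names of $\Pi$ are exactly the models of $\Pi$. We call $\Pi$ *representable* if some $\mathcal{DL}^4_{\mathbf D}$-knowledge base represents it.

A *triangle sentence* has the form $(\forall x)(\forall y)(\forall z)\theta$, where $\theta$ is a Boolean combination of atoms. The next lemma reduces representability to such sentences. It also shows that the notion does not change if we admit existential restrictions and auxiliary domain elements.

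**Lemma 1.** *For a rule set $\Pi$, the following are equivalent.*

1. *$\Pi$ is representable.*
2. *Some finite set $\mathcal K$ of $\mathcal{DL}^4_{\mathbf D}$- and $\mathcal{SROIQ}(\mathbf D)$-statements entails $\Pi$, and every finite model of $\Pi$ embeds in the restriction of a model of $\mathcal K$.*
3. *Some triangle sentence $\psi$ entails $\Pi$, and every finite model of $\Pi$ can be expanded to a model of $\psi$.*

*Proof.* Plainly (1) implies (2).

Assume (3). Models of $\Pi$ are closed under substructures, so by propositional compactness every model of $\Pi$ expands to a model of $\psi$. Put the negated matrix of $\psi$ in disjunctive normal form. Each disjunct can be written $\alpha(x,y)\wedge\beta(y,z)\wedge\delta(x,z)$, with $\alpha,\beta,\delta$ conjunctions of literals. These are defined by role terms $R_\alpha,R_\beta,R_\delta$, namely Boolean combinations of role names, their inverses, $id(\top)$, and terms $U_{C|}$, $U_{|C}$, where $C$ is a concept name or has the form $\exists R.\mathit{Self}$. Then $\psi$ is equivalent to the set of all axioms $R_\alpha R_\beta\sqsubseteq\neg R_\delta$. This gives (1).

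Assume (2). Introduce and define a fresh concept name for every concept in $\mathcal K$, and for $\{a\}$ whenever $a$ is an individual name of $\mathcal K$.

We first remove the data. A statement or definition involving data either does not concern individuals, or constrains each individual's data successors in terms of that individual's concept names. The data successors of different individuals can be chosen independently. So, for a fixed data domain, these statements amount to a sentence $(\forall x)\theta_j(x)$, with $\theta_j$ a Boolean combination of concept names. As the data domain varies, only finitely many inequivalent $\theta_j$ arise. We express the disjunction of these sentences by $\bigvee_jA_j(y)$ and $A_j(y)\to\theta_j(x)$, with fresh names $A_j$.

Next, we split long chains by fresh roles. We treat each individual name as a unary function $a$ satisfying $a(x)=a(y)$. All quantifiers reduce, by negation, to definitions $A\equiv{\geq_n}R.B$ with $n\ge1$. Using fresh unary functions, we replace such a definition by

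$$A(x)\to\bigwedge_{i=1}^n\big(R(x,f_ix)\wedge B(f_ix)\big)\wedge\bigwedge_{i<j}f_ix\neq f_jx,$$

$$\neg A(x)\wedge R(x,y)\wedge B(y)\to\bigvee_{i=1}^{n-1}y=g_ix .$$

We obtain a finite set $\Theta$ of universal sentences in the variables $x,y,z$, with unary functions only, whose models have the same restrictions as those of $\mathcal K$. Add to $\Theta$ the equality axioms, which also need only three variables.

The negation of $\Pi$ is equivalent to a sentence $(\exists x_1)\ldots(\exists x_m)\varphi$, with $\varphi$ quantifier-free. Take new constants $c_1,\ldots,c_m$. By Herbrand's theorem, there is a $d$ such that $\varphi(c_1,\ldots,c_m)$ is propositionally inconsistent with the instances of $\Theta$ at the terms $s(c_i)$, where $s$ is a word of at most $d$ function symbols.

Substitute $s_1(x),s_2(y),s_3(z)$ for $x,y,z$ in $\Theta$, for all such words $s_1,s_2,s_3$. Replace every resulting atom $R(s(v),t(w))$, equalities included, by $R_{s,t}(v,w)$, and every atom $A(s(v))$ by $A_s(v)$. These names are fresh, except that the original symbol is kept when all subscripts are empty. Let $\psi$ be the conjunction of the sentences obtained.

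Every model of $\Theta$ yields a model of $\psi$, and $\psi$ passes to substructures. Hence every finite model of $\Pi$ expands to a model of $\psi$. Now suppose that a model of $\psi$ satisfies $\varphi(a_1,\ldots,a_m)$. Give $R(s(c_i),t(c_j))$ the truth value of $R_{s,t}(a_i,a_j)$, and treat concept atoms likewise. This satisfies the inconsistent set above, which is impossible. Thus $\psi$ entails $\Pi$. ∎

In particular, a set of rules with at most three variables each is representable.

### 2.3 Results from combinatorics and language theory

A structure is *ordered* if it comes with a linear order. It is *irreducible* if any two distinct elements are related, in some direction, by a relation other than the order.

**Fact A** (Nešetřil and Rödl [17]). *For every finite ordered structure $\mathfrak Z$ and every $k$, there is a finite ordered structure $\mathfrak W$ such that:*

- *every irreducible substructure of $\mathfrak W$ embeds in $\mathfrak Z$;*
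- *for every $k$-colouring of the two-element subsets of $\mathfrak W$, there is a copy of $\mathfrak Z$ in which isomorphic ordered two-element substructures have the same colour.*

To obtain this form from [13, Theorem 2.9], forbid the irreducible structures that do not embed in $\mathfrak Z$, and apply the theorem once for each two-element substructure of $\mathfrak Z$.

**Fact B** (sparse incomparability; see Feder and Vardi [8]). *Let $\mathfrak D$ be a finite structure with binary relations, and let $k,g\ge1$. There is a finite structure $\mathfrak D'$ that maps homomorphically to $\mathfrak D$ and has no undirected cycle of length at most $g$, with the following property. If $\mathfrak D'$ maps homomorphically to a structure with at most $k$ elements, then $\mathfrak D$ maps homomorphically to that structure.*

A *system* is a finite set of inclusions $Y+Z\subseteq X$ and $Y\cap Z\subseteq X$, with a distinguished variable $L$. Here $X$ is a variable, and each of $Y,Z$ is a variable or the constant $1$, which denotes $\{1\}$. Addition is elementwise. We identify each variable with its value in the least solution, which is a set of positive integers. By the binary normal form of [18], systems are another notation for conjunctive grammars over one letter that do not generate the empty word.

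**Fact C.** *It is $\Sigma^0_2$-hard to decide whether the set $L$ of a given system is cofinite.*

This follows from a theorem of Jeż and Okhotin [14]. Given a trellis automaton over the base-$b$ digits that accepts no word with a leading zero, they construct a unary conjunctive grammar for the numbers whose notation is accepted. Trellis automata recognize all linear context-free languages of nonempty words and are closed under Boolean operations, both effectively [19]. The accepting computations of a deterministic Turing machine, encoded with one word per accepted input, form an intersection of two linear context-free languages [1].

Write these words with nonzero digits and take the complement. We get a system whose set $L$ omits one positive integer for each accepted input, and no others. Whether a machine accepts only finitely many inputs is $\Sigma^0_2$-complete [21].

## 3 The representability problem

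Our main result is the following.

**Theorem 1.** *It is $\Sigma^0_2$-complete to decide whether a finite set of SWRL rules without individual names and data atoms is representable in $\mathcal{DL}^4_{\mathbf D}$. Hardness holds for sets that consist of the rule*

$$H(z,x_1)\wedge H(z,x_2)\wedge H(z,x_3)\wedge E(x_1,x_2)\wedge E(x_2,x_3)\wedge E(x_3,x_1)\to\bot$$

*and of rules with at most three variables, and in which only one body atom is an inequality.*

Sections 3.1 and 3.2 relate representability to chromatic numbers. Section 3.3 relates chromatic numbers to Fact C and completes the proof.

### 3.1 Cones

Let $T$ be a set of rules with at most three variables each, and let $\gamma(x_1,\ldots,x_m)$ be a conjunction of role atoms. With fresh role names $H$ and $G$, the rule set $\mathrm{Cone}(T,\gamma)$ consists of:

- **(C1)** $H(z,x)\wedge H(z,y)\to G(x,y)$;
- **(C2)** each rule of $T$, with $G(v,w)$ added to its body for all its variables $v,w$, equal or not;
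- **(C3)** $H(z,x_1)\wedge\cdots\wedge H(z,x_m)\wedge\gamma\to\bot$.

A model of $T$ is *admissible* if $\gamma$ has no match in it. The *link* of an element $h$ is the substructure formed by its $H$-successors. In a model of $\mathrm{Cone}(T,\gamma)$, every nonempty link is admissible.

We write $\Delta$ for $E(x_1,x_2)\wedge E(x_2,x_3)\wedge E(x_3,x_1)$, and $E^3$ for $E\circ E\circ E$.

**Lemma 2.** *Let $\gamma=\Delta$. If there is a $k$ such that $\chi(E^3)\le k$ in all finite admissible structures, then $\mathrm{Cone}(T,\Delta)$ is representable.*

*Proof.* Replace (C3) by the axioms

$$H\sqsubseteq Q_{1,0}\sqcup\cdots\sqcup Q_{k,0},\qquad Q_{i,j}\,E\sqsubseteq\neg H\sqcup Q_{i,j+1},\qquad Q_{i,3}\sqsubseteq\neg Q_{i,0},$$

for $1\le i\le k$ and $0\le j\le2$, with fresh roles $Q_{i,j}$. These axioms entail (C3). Indeed, a match of its body gives $Q_{i,0}(z,x_1)$ for some $i$, and going around the triangle gives $Q_{i,3}(z,x_1)$.

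Conversely, take a finite model of $\mathrm{Cone}(T,\Delta)$. For each link, choose a proper $k$-colouring of the relation $E^3$ of that link. Let $Q_{i,j}(h,a)$ hold if, inside the link of $h$, the element $a$ is reached in exactly $j$ $E$-steps from an element of colour $i$. This satisfies the axioms. Together with (C1) and (C2) they amount to a triangle sentence, so Lemma 1 applies. ∎

The next example shows that the choice of colours cannot, in general, be replaced by rules with three variables.

**Proposition 1.** *Let $T_0=\{E(x,y)\wedge E(x,z)\to y=z\}$. The set of three rules $\Pi_0=\mathrm{Cone}(T_0,\Delta)$ is representable. No set of rules with at most three variables each represents it, whatever auxiliary concept and role names are used.*

*Proof.* In a finite admissible structure, $E^3$ is a partial function without fixed points. Every subgraph of its graph has at most as many edges as vertices, and so has a vertex of degree at most two. Hence $\chi(E^3)\le3$, and Lemma 2 applies.

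For the second claim, consider the triangular lattice on $\mathbb Z^2$, where adjacent points differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,1)$. Call the four residue classes modulo 2 by the names $*,0,1,2$. For adjacent $p,q$, let $H(p,q)$ hold if $p$ has class $*$, and let $E(p,q)$ hold if their classes are $i$ and $i+1$ modulo 3. Let $G$ relate the points with a common $H$-predecessor.

This structure $\mathfrak M$ satisfies $\Pi_0$. Rule (C1) is clear. Two distinct $E$-successors of $p$ lie opposite each other around $p$. Their only common neighbour is $p$, so they are not $G$-related, and (C2) holds. Rule (C3) holds because no four points are pairwise adjacent.

Suppose that a set $\Pi'$ of three-variable rules represents $\Pi_0$. Intersect all expansions of $\mathfrak M$ that satisfy $\Pi'$. The result satisfies $\Pi'$ and is invariant under all automorphisms of $\mathfrak M$. These include $p\mapsto-p$ and the translations by $2\mathbb Z^2$. So the type of an adjacent pair depends only on the classes of its two points.

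Use these types to define a structure on the four classes. Any three classes occur on a triangle of the lattice, so this structure satisfies $\Pi'$. But it violates (C3), a contradiction. ∎

We now give a condition that rules out every representation.

**Lemma 3.** *Let $\Gamma$ be a finite model of $T$, with at least two elements, in which $\gamma$ has a match. Suppose that for every $k$ there are a finite admissible structure $\Lambda$ and a map $\pi:\Lambda\to\Gamma$ with the following property.*

> $(\ast)$ *For every $c:\Lambda\to\{1,\ldots,k\}$ there is a $c_0:\Gamma\to\{1,\ldots,k\}$ such that, for all distinct $s,t\in\Gamma$, some pair $(a,b)\in\pi^{-1}(s)\times\pi^{-1}(t)$ has the same type as $(s,t)$ and satisfies $c(a)=c_0(s)$ and $c(b)=c_0(t)$.*

*Then $\mathrm{Cone}(T,\gamma)$ is not representable.*

*Proof.* Suppose that $\psi$ is as in Lemma 1(3). Let $k$ be the number of types of pairs over the names of $\psi$ and of $\mathrm{Cone}(T,\gamma)$, and take the corresponding $\Lambda$ and $\pi$.

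Let $\mathfrak Z$ be the disjoint union of $\Lambda$ and $\Gamma$, with $G$ holding of all pairs that lie in the same part. Order $\mathfrak Z$ so that $\pi$ is monotone, and take $\mathfrak W$ from Fact A. For each copy of $\Lambda$ in $\mathfrak W$, add a new element whose $H$-successors are exactly the elements of that copy. Add no other facts, and forget the order.

The resulting structure satisfies $\mathrm{Cone}(T,\gamma)$. Rules (C1) and (C3) hold because all nonempty links are copies of $\Lambda$. A match of the body of a rule (C2) spans an irreducible substructure of $\mathfrak W$. This substructure embeds in $\mathfrak Z$, where the rule holds.

Hence the structure expands to a model $\mathfrak M$ of $\psi$. Colour each subset $\{u<v\}$ of $\mathfrak W$ by the type of $(u,v)$ in $\mathfrak M$, and identify $\mathfrak Z$ with the copy given by Fact A. Let $h$ be the new element attached to its part $\Lambda$. For $a\in\Lambda$, let $c(a)$ be the type of $(h,a)$ in $\mathfrak M$, and take $c_0$ from $(\ast)$.

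For distinct $s,t\in\Gamma$, the pair $(a,b)$ given by $(\ast)$ is isomorphic to $(s,t)$ in the ordered structure $\mathfrak Z$. So the two pairs have the same type in $\mathfrak M$.

Now extend the substructure of $\mathfrak M$ on $\Gamma$ by one element $h'$, giving each pair $(h',s)$ the type $c_0(s)$. These prescriptions are compatible. They all give $h'$ the type of $h$, and they give $s$ the type of a corresponding $a$, which is the type that $s$ already has. Moreover, $(h',s,t)$ has the same type as $(h,a,b)$.

Thus every substructure with at most three elements embeds in $\mathfrak M$, and the extended structure satisfies $\psi$. But the link of $h'$ contains $\Gamma$, so (C3) fails. This contradicts the fact that $\psi$ entails (C3). ∎

### 3.2 Representability and chromatic numbers

Call a rule *plain* if it has at most three variables, its body is a connected conjunction of role atoms, and its head is a role atom or $\bot$. Models of plain rules are closed under substructures and disjoint unions.

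Let $T$ be a finite set of plain rules that contains $V(x,x)\to\bot$, for a role name $V$. With fresh roles $E,F,F_1,F_2$, let $T^+$ consist of $T$ and the rules

$$E(x,y)\wedge E(y,z)\to F(x,z),\qquad F(x,y)\wedge E(y,z)\to F_1(x,z),$$

$$E(x,y)\wedge F(y,z)\to F_2(x,z),\qquad F_1(x,y)\wedge F_2(x,y)\wedge x\ne y\to V(x,y).$$

**Lemma 4.** *For such a set $T$, the rule set $\mathrm{Cone}(T^+,\Delta)$ is representable if and only if $\chi(V)$ is bounded on the finite models of $T$.*

*Proof.* In an admissible structure $E^3$ is irreflexive, so the four new rules give $E^3\subseteq V$. Hence, if $\chi(V)$ is bounded, Lemma 2 applies.

Suppose that $\chi(V)$ is unbounded. Partition each finite model of $T$ according to the types of its elements. There are finitely many such types. So, for some type $\tau$, the number $\chi(V)$ is unbounded on the finite models whose elements all have type $\tau$.

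Define $\Gamma$ on $\mathbb Z_3$ as follows. For the roles of $T$, it is the disjoint union of three points of type $\tau$. We put $E=\{(s,s+1):s\in\mathbb Z_3\}$, $F=E^-$, and $F_1=F_2=id$. Then $\Gamma$ satisfies $T^+$, and $\Delta$ has a match in it.

Given $k$, take a finite model $\mathfrak X$ of $T$ with $\chi(V)>k^3$ whose elements all have type $\tau$. Define $\Lambda$ on $\mathbb Z_3\times\mathfrak X$, and let $\pi$ be the first projection. For the roles of $T$, the structure $\Lambda$ is the disjoint union of three layers, each a copy of $\mathfrak X$. Its $E$-arcs are

$$(0,u)\to(1,u)\to(2,u)\quad\text{for all }u,\qquad (2,u)\to(0,v)\quad\text{whenever }V(u,v).$$

Finally, we put

$$F=(E\circ E)\cup E^-,\qquad F_1=(F\circ E)\cup id,\qquad F_2=(E\circ F)\cup id .$$

In $\Lambda$ we have $E^3=V$, so $\Delta$ has no match. The rules of $T$ and the first three new rules clearly hold. For the fourth, suppose that a pair of distinct elements lies in $F_1\cap F_2$ but not in $E^3$. Then the two elements have both a common $E$-predecessor and a common $E$-successor. The former is possible only in layer 0, and the latter only in layer 2. So there is no such pair, and $\Lambda$ is admissible.

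Every $E$-arc $(a,b)$ of $\Lambda$ has the same type as $(\pi a,\pi b)$. In both structures, the only facts between the two elements are $E$ forwards and $F$ backwards, and the loops are those of $\tau$, $F_1$, and $F_2$.

Let $c$ be a $k$-colouring of $\Lambda$. Since $\chi(V)>k^3$ in $\mathfrak X$, there are $u,v$ with $V(u,v)$ and $c(s,u)=c(s,v)$ for all $s\in\mathbb Z_3$. Put $c_0(s)=c(s,u)$. The three arcs of the path $(0,u),(1,u),(2,u),(0,v)$ witness $(\ast)$. By Lemma 3, the cone is not representable. ∎

### 3.3 Chromatic numbers and conjunctive grammars

Fix a system $\mathcal S$ with distinguished variable $L$. By a *symbol* we mean a variable of $\mathcal S$ or one of the constants $-1,0,1$, read as singletons. We use role names $V,P,C,N$, and a role name $S_X$ for each symbol $X$. Let $T_{\mathcal S}$ consist of the following plain rules:

- **(S1)** $V(x,y)\to P(x,y)$, $\quad P(x,y)\wedge V(y,z)\to P(x,z)$, $\quad P(x,y)\to C(x,y)$, $\quad V(x,y)\to C(x,x)$;
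- **(S2)** $C(x,y)\wedge S_L(x,y)\wedge V(y,z)\to C(x,z)$, $\quad C(x,y)\wedge S_L(x,y)\wedge V(z,y)\to C(x,z)$;
- **(S3)** $C(z,x)\wedge C(z,y)\to N(x,y)$;
- **(S4)** $N(x,x)\to S_0(x,x)$, $\quad V(x,y)\to S_1(x,y)$, $\quad V(y,x)\to S_{-1}(x,y)$;
- **(S5)** $S_Y(x,y)\wedge S_Z(y,z)\wedge N(x,z)\to S_X(x,z)$, for each inclusion $Y+Z\subseteq X$ of $\mathcal S$, and for all constants $X,Y,Z$ with $Y+Z=X$;
- **(S6)** $S_Y(x,y)\wedge S_Z(x,y)\to S_X(x,y)$, for each inclusion $Y\cap Z\subseteq X$ of $\mathcal S$;
- **(S7)** $V(x,y)\wedge S_0(x,y)\to\bot$, $\quad V(x,x)\to\bot$.

In this section a *walk* may traverse $V$-arcs in either direction. Its *height* is the number of forward steps minus the number of backward steps. It is *directed* if all steps go forwards.

Intuitively, $C(x,y)$ says that $y$ has been explored from $x$. Exploration starts along directed walks and continues, in both directions, while the height stays in $L$. The role $N$ joins elements explored from a common origin, and the system is evaluated on such pairs.

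**Lemma 5.** *The number $\chi(V)$ is bounded on the finite models of $T_{\mathcal S}$ if and only if $L$ is cofinite.*

*Proof.* We begin with a property of all models of $T_{\mathcal S}$.

*Claim. Suppose that $N$ holds of all pairs of vertices, equal or not, of a walk from $u$ to $v$. If the height of the walk belongs to a symbol $X$, then $S_X(u,v)$ holds.*

For constants we use induction on the length of the walk. Lengths 0 and 1 are covered by (S4). A longer walk of height in $\{-1,0,1\}$ splits into two shorter walks with heights in that set. If its height is 0, or equals the height of its first step, split it after the first step. Otherwise, split it where it first returns to height 0. Then (S5) applies.

For variables we use induction on the stage at which the height enters $X$ in the construction of the least solution. Intersections are covered by (S6). If the height is $i+j$, with $i\in Y$ and $j\in Z$, then $i$ and $j$ are positive. So some prefix of the walk has height $i$, the rest has height $j$, and (S5) applies. This proves the claim.

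*Suppose that $L$ contains all integers $\ge n$, where $n\ge1$.* We show that $\chi(V)\le n+3$ in every finite model.

Call an element *deep* if it ends a directed walk of length $n$. Colour each of the other elements by the length of the longest directed walk that ends in it. This colours them properly with $n$ colours.

Write $u\sim v$ if there is a walk of height 0 from $u$ to $v$ with no prefix of negative height. This is an equivalence relation. We show that $S_0(u,v)$ holds whenever $u$ is deep and $u\sim v$.

Put a directed walk of length $n$ ending in $u$ before a walk witnessing $u\sim v$. Call the result $v_0,\ldots,v_\ell$. By (S1), $C(v_0,v_i)$ holds for all $i\le n$. Suppose that it holds for all $i\le j$, where $n\le j<\ell$. By (S3), the claim applies to $v_0,\ldots,v_j$. This walk has height at least $n$, so $S_L(v_0,v_j)$ holds, and (S2) gives $C(v_0,v_{j+1})$. Thus $C(v_0,v_i)$ holds for all $i$. The claim, applied to $v_n,\ldots,v_\ell$, now gives $S_0(u,v)$.

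Consider the quotient by $\sim$ of the $V$-graph on the deep elements. By (S7), it has no loops. Each of its vertices has at most one predecessor, since $V(u,v)$, $V(u',v')$, and $v\sim v'$ imply $u\sim u'$. As in Proposition 1, such a graph is 3-colourable. Three further colours therefore suffice for the deep elements.

*Suppose that $L$ is not cofinite.* Given $k\ge1$, we build a finite model with $\chi(V)>k$. Choose $t\ge k$ with $t\notin L$, and a large integer $K$. An element $u$ consists of a level in $\{0,\ldots,k\}$ and an increasing sequence $u_{-3t}<\cdots<u_{3t}$ in $\{1,\ldots,K\}$. We interpret the roles as follows.

- $V(u,v)$ holds if $u$ has a lower level than $v$, and $v_p=u_{p+1}$ for $-3t\le p<3t$.
- $P$ is the transitive closure of $V$.
- $C(u,v)$ holds if, for some $d$ with $0\le d\le t$, we have $v_{p-d}=u_p$ for all $|p|\le2t$.
- $N(u,v)$ holds if, for some $d$ with $|d|\le t$, we have $v_p=u_{p+d}$ for all $|p|\le t$.

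In the last two cases $v_0=u_d$. This equation determines $d$, which we call the *offset* of $(u,v)$. Let $S_X$ consist of the pairs in $N$ whose offset belongs to $X$.

Rules (S4), (S6), and (S7) are immediate. We check the others.

- (S1): a directed walk has length $d\le k\le t$, because levels increase. So its ends form a $C$-pair of offset $d$. Also, $C$ is reflexive.
- (S2): a $C$-pair $(u,v)$ whose offset $d$ lies in $L$ has $1\le d\le t-1$. Moving $v$ forwards or backwards along an arc gives a $C$-pair of offset $d+1$ or $d-1$.
- (S3): let $(w,u)$ and $(w,v)$ be $C$-pairs with offsets $d$ and $e$. Then $|e-d|\le t$, and $v_p=w_{p+e}=u_{p+e-d}$ for all $|p|\le t$.
- (S5): let $(u,v)$, $(v,w)$, and $(u,w)$ be $N$-pairs with offsets $d$, $e$, and $f$. Then $u_f=w_0=v_e=u_{d+e}$, so $f=d+e$.

Finally, let $c$ be a $k$-colouring of the elements. Colour each $(6t+1)$-element subset $\sigma$ of $\{1,\ldots,K\}$ by the tuple $(c(0,\sigma),\ldots,c(k,\sigma))$. If $K$ is large enough, Ramsey's theorem gives a homogeneous set of size $6t+2$. Let $\sigma$ and $\sigma'$ consist of its first and its last $6t+1$ elements, respectively. There are levels $i<j$ with $c(i,\sigma)=c(j,\sigma)=c(j,\sigma')$. Since $V$ relates $(i,\sigma)$ to $(j,\sigma')$, the colouring is not proper. ∎

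*Proof of Theorem 1.* Entailment between universal sentences without function symbols is decidable. So condition (3) of Lemma 1 says that there is a $\psi$ such that every finite structure passes a decidable test. The problem is therefore in $\Sigma^0_2$.

By Lemmas 4 and 5, $\mathrm{Cone}(T_{\mathcal S}^+,\Delta)$ is representable if and only if $L$ is cofinite. This rule set is computable from $\mathcal S$ and has the stated form. Fact C gives the lower bound. ∎

**Corollary 1.** *(a) No recursively enumerable class of representable rule sets contains a logical equivalent of every representable rule set. (b) No total computable function of $\Pi$ bounds, for all representable $\Pi$, the size of a smallest datatype-free knowledge base representing $\Pi$.*

*Proof.* Equivalence of rule sets is decidable and preserves representability. So a class as in (a) would put the problem in $\Sigma^0_1$.

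A bound as in (b) would leave finitely many candidates $\mathcal K$, up to renaming. Each is a universal sentence with constants but no other function symbols. The condition that $\mathcal K$ entails $\Pi$ and every finite model of $\Pi$ expands to a model of $\mathcal K$ is therefore $\Pi^0_1$. By Lemma 1, the problem would be in $\Pi^0_1$. Both conclusions contradict Theorem 1. ∎

### 3.4 Rules without equality and inequality

In Lemma 4, the inequality atom prevents $V$ from being derived in the triangle $\Gamma$. Without it we need a different reduction.

**Theorem 2.** *Representability in $\mathcal{DL}^4_{\mathbf D}$ is undecidable for rule sets whose bodies contain only role atoms and whose heads are role atoms or $\bot$.*

*Proof.* We reduce from the halting problem for deterministic machines with one queue of bits, started on a given nonempty word (cf. [20]). Such a machine simulates a Turing machine by cycling the tape through its queue. We may thus assume that the queue is never empty before the machine halts.

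Let $\Gamma_0$ consist of two directed triangles that share one vertex $o$. For $i=0,1$, label the arcs of the $i$-th triangle, starting from $o$, by role names $e_{i1},e_{i2},e_{i3}$. Let $\gamma$ be the conjunction of these six atoms, with the five vertices as variables.

From the machine we build a queue automaton over these six letters. Each of its transitions pushes or pops one specified letter, and it encodes the bit $i$ by $e_{i1}e_{i2}e_{i3}$. It has two initial configurations, for $i=0,1$, with state $p_i$ and queue $e_{i1}e_{i2}$. From there it pushes $e_{i3}$, pushes the code of the initial word, pops three letters, and then simulates the machine. In the halting state $f$ it may pop any letter. Two properties follow.

- If the machine halts, then from each initial configuration some run reaches $f$ with an empty queue. The word $W_i$ of all letters that pass through the queue in this run labels a directed walk from $o$ in $\Gamma_0$.
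- Otherwise, in every run from an initial configuration, the queue always has at least two letters.

Let $T$ consist of the following rules:

- **(Q1)** $e(y,z)\wedge S_q(x,z)\to S_p(x,y)$, for each transition from $p$ to $q$ that pushes $e$;
- **(Q2)** $e(x,z)\wedge S_q(z,y)\to S_p(x,y)$, for each transition from $p$ to $q$ that pops $e$;
- **(Q3)** $e(x,y)\to S_f(y,y)$, for each letter $e$;
- **(Q4)** $e_{i1}(x,z)\wedge e_{i2}(z,y)\wedge S_{p_i}(x,y)\to e_{i3}(y,x)$, for $i=0,1$.

We show that $\mathrm{Cone}(T,\gamma)$ is representable if and only if the machine halts.

*Suppose that the machine halts.* In a model of $T$, let $v_0,v_1,\ldots$ be a directed walk labelled $W_i$. Consider a moment of the run at which the state is $p$, $j$ letters have left the queue, and $j'$ letters have entered it, counting the initial two. Then $S_p(v_j,v_{j'})$ holds. This is true at the end of the run by (Q3), and it propagates backwards by (Q1) and (Q2). In particular $S_{p_i}(v_0,v_2)$ holds, and (Q4) closes the $i$-th triangle at $v_0$.

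Hence $\gamma$ has a match in a model of $T$ exactly when two directed walks labelled $W_0$ and $W_1$ start at a common element. Take a fresh role $H_w$ for each nonempty suffix $w$ of $W_0$ or $W_1$, and put $H_\varepsilon=H$. Replace (C3) by the rules

$$H(z,x)\wedge e(x,y)\wedge H_w(z,y)\to H_{ew}(z,x),\qquad H_{W_0}(z,x)\wedge H_{W_1}(z,x)\to\bot,$$

where $ew$ ranges over these suffixes. The roles $H_w$ can be interpreted so as to satisfy these rules exactly when no link contains two such walks. All rules now have at most three variables, so Lemma 1 applies.

*Suppose that the machine does not halt.* Let $\Gamma$ be the least model of $T$ that contains $\Gamma_0$. It has the same letter arcs as $\Gamma_0$. We verify the hypothesis of Lemma 3 for a given $k$.

Extend the arcs of $\Gamma_0$ to a tournament, and put $n=k^5+1$. Let $\mathfrak D$ have domain $\Gamma\times\{1,\ldots,n\}$ and, for each arc $(s,t)$ of the tournament, the relation

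$$R_{st}=\{((s,i),(t,j)):i<j\}.$$

Take $\mathfrak D'$ from Fact B, with $g=2n$. The homomorphism to $\mathfrak D$ assigns to each element $u$ a vertex $\pi u\in\Gamma$ and a level in $\{1,\ldots,n\}$.

Define $\Lambda_0$ on the domain of $\mathfrak D'$. A role holds of $(u,v)$ if $u$ and $v$ are equal or adjacent in $\mathfrak D'$, and the role holds of $(\pi u,\pi v)$ in $\Gamma$. Every letter arc of $\Lambda_0$ increases the level and carries just one letter. Let $\Lambda$ be the least model of $T$ that contains $\Lambda_0$. By induction on derivations, $\pi$ is a homomorphism from $\Lambda$ to $\Gamma$. So pairs adjacent in $\mathfrak D'$ have the same type in $\Lambda$ as their images have in $\Gamma$.

To prove $(\ast)$, let $c$ be a $k$-colouring of $\Lambda$. The image of $\mathfrak D'$ under $c$ has at most $k$ elements, so there is a homomorphism $c'$ from $\mathfrak D$ to this image. Since $n>k^5$, there are $i<j$ with $c'(s,i)=c'(s,j)$ for all $s$. Call this common value $c_0(s)$. For each arc $(s,t)$ of the tournament, $(c_0(s),c_0(t))$ is then the image under $c$ of an $R_{st}$-pair of $\mathfrak D'$. That pair is the required witness.

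It remains to show that $\Lambda$ is admissible. It suffices to prove that (Q4) never applies in the construction of $\Lambda$. For then all letter arcs increase the level, and $\gamma$ has no match.

Consider a first application of (Q4), with premises $e_{i1}(u,w)$, $e_{i2}(w,v)$, and $S_{p_i}(u,v)$. Trace the derivation of $S_{p_i}(u,v)$ backwards. This gives a sequence of pairs starting at $(u,v)$. Each step follows a transition of the automaton and moves one component forwards along a letter arc of $\Lambda_0$: the first component for a pop, the second for a push. The last pair comes from $\Lambda_0$ or from (Q3), so its components are equal or adjacent in $\mathfrak D'$.

Let $\rho$ be the path $u,w,v,\ldots$ continued by the second component. Both $\rho$ and the path of the first component start at $u$ and have at most $n$ vertices, because levels increase. Together they therefore induce a tree in $\mathfrak D'$.

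As long as the first component follows $\rho$, the letters between the two components form the queue of a run from the $i$-th initial configuration. So the components are at distance at least two in the tree. If the first component leaves $\rho$, that move and every later move increase their distance. In either case the components of the last pair are neither equal nor adjacent, a contradiction.

By Lemma 3, $\mathrm{Cone}(T,\gamma)$ is not representable. ∎

## 4 Conclusions and Future Work

We have shown that, for SWRL rule sets without individual names and data atoms, representability in $\mathcal{DL}^4_{\mathbf D}$ is $\Sigma^0_2$-complete. Every sound and effective rewriting method therefore misses some representable sets. By Lemma 1, the same holds if the target language is enlarged with all $\mathcal{SROIQ}(\mathbf D)$-statements.

Our reductions leave three questions open. First, for rules without equality and inequality, we have proved only $\Sigma^0_1$-hardness and membership in $\Sigma^0_2$. Second, the number of rules grows with the instance, so the reductions do not settle the case of a single recursive rule. Third, our representations use Boolean operators on roles and unrestricted chains, so the lower bounds do not carry over to $\mathcal{SROIQ}(\mathbf D)$ alone.
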